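\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Asymptotic spectrum and fast encoding of higher-order spectral null codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic spectrum and size of the full set of binary words of length $n$ with a $k$-th order null at dc, for $k\le(\ln n)^2/\ln\ln n$ and lengths that meet an explicit divisibility condition. For $k\le(\frac12-\delta)\log_2n$, the central limit approximation to the spectrum has relative error at most $n^{-1+o(1)}$ at every frequency. For $k\ge(\frac12+\delta)\log_2n$ it fails. Further notches open at the roots of unity of prime-power order $q=p^e$, each shaped like a null whose order is the integer nearest to $k\ln p/(\varphi(q)\ln n)$. If such a ratio is very close to a half-integer, we exclude narrow bands around the roots concerned, and obtain the size only within a factor $e^{O(k^2)}$. For $k\le c(\ln n)^{1/3}$ we also give an encoder and a decoder that take $n(\ln n)^{O(1)}$ bit operations and come within $1+o(1)$ bits of the least possible redundancy.
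\end{abstract}

\section{Introduction}
Codes that remove the low-frequency content of a binary signal are used on ac-coupled cables~\cite{Cat}, in recording~\cite{I90}, and against flicker in visible light links~\cite{Raj}. The simplest are the dc-balanced block codes, whose spectrum was found by Franklin and Pierce~\cite{FP}. Immink and Beenker~\cite{IB} introduced codes with a null of order $k$, whose spectrum rises from zero as $\omega^{2k}$. A designer of such a code needs its spectrum, its redundancy, and an encoder.

Immink and Cai postulated a model for the auto-correlation function in~\cite{IC1}. In~\cite{IC2} they note that finding the spectrum of the full set is open even for $k=2$, and they derive a central limit approximation for that case, which they check numerically. Roth, Siegel, and Vardy~\cite{RSV} placed the redundancy between $(k-1)\log_2(n/k)$ and, for infinitely many $n$, $O(2^k\log n)$. Freiman and Litsyn~\cite{FL} showed that it is $\frac{k^2}{2}\log_2n+c_k+o(1)$ for fixed $k$. Boyd~\cite{B1},~\cite{B2} observed that a null of sufficiently high order forces zeros at other roots of unity, which limits the order to $O((\ln n)^2/\ln\ln n)$; see also~\cite{BM},~\cite{BGPW}. Fast encoders are known with redundancy about $3\log_2n$ for $k=2$~\cite{RSV}, later reduced~\cite{TB},~\cite{T16}, and about $9\log_2n$ for $k=3$~\cite{SER}. Enumerative coding~\cite{Cov} is optimal and can be made fast for $k=1$~\cite{Rya}, but in general it uses tables of size $n^{\Theta(k^2)}$.

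We compute the spectrum and the size of the full set for orders that may grow with $n$, under a divisibility condition on $n$. Suitable lengths meet this condition for all orders up to a constant times Boyd's limit. The central limit approximation turns out to be correct up to $k\approx\frac12\log_2n$ and wrong afterwards, because almost all codewords then acquire nulls that were not asked for. Our formulas account for these nulls, except in narrow transition ranges. For $k\le c(\ln n)^{1/3}$, and so for each fixed order, we then turn the count into an encoder of nearly linear complexity that reaches almost every codeword. To our knowledge, no earlier encoder of such complexity attains even the optimal leading term of the redundancy for any $k\ge2$.

Section~\ref{secback} fixes the notation. Section~\ref{secmain} treats the spectrum and the number of codewords, and Section~\ref{secenc} the encoder. Section~\ref{secapp} draws consequences for code design, and Section~\ref{secconc} concludes.

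\section{Background on Higher-Order Spectral Null Block Codes}\label{secback}
To a word $x=(x_0,\ldots,x_{n-1})\in\{-1,1\}^n$ we attach $X(z)=\sum x_jz^j$. The full set of order $k$ is
\[ S=S(n,k)=\{x:\ (z-1)^k\text{ divides }X(z)\}. \]
Equivalently, $x$ is orthogonal to all polynomials in $j$ of degree less than $k$. The set is empty unless $n$ is divisible by a power of two that exceeds $k$~\cite{RSV}. Its redundancy is $r(n,k)=n-\log_2|S|$. As $S=-S$, a stream of independent, equiprobable codewords has the spectrum
\begin{equation}
H(\omega)=\frac1{n|S|}\sum_{x\in S}|X(e^{\ii\omega})|^2 .
\end{equation}

We write $L=\ln n$, and $\Ot(f)$ for $O(L^Af)$ with a constant $A$. Throughout, $n$ exceeds a sufficiently large constant and
\begin{equation}\label{range}
1\le k\le L^2/\ln L .
\end{equation}
All estimates are uniform in $k$. Norms and inner products of sequences are Euclidean, over $0\le j<n$.

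Let $t_s$ be the orthonormal polynomial of degree $s$ on $\{0,\ldots,n-1\}$. Let $\sigma_s$ be the distance from the sequence $\binom js$ to the polynomials of lower degree. By~\cite[Sec.~2.8]{Sz},
\begin{equation}
\sigma_s^2=\frac{(s!)^2\,n(n^2-1)\cdots(n^2-s^2)}{(2s)!\,(2s+1)!}.
\end{equation}
Hence $\sigma_s\le n^{s+1/2}$ and, for $s\le n/2$,
\begin{equation}\label{sigma}
\ln\sigma_s=(s+\tfrac12)\ln\frac n{s+1}+O(s+1).
\end{equation}
Let $e_\omega=(e^{\ii\omega j})_j$, and let $P_m$ be the orthogonal projection onto the polynomials of degree less than $m$. White Gaussian noise conditioned on a null of order $m$ has the spectrum
\begin{equation}\label{hm}
h_m(\omega)=\frac{\|e_\omega-P_me_\omega\|^2}{n}
=1-\frac1n\sum_{s<m}|\ip{e_\omega}{t_s}|^2 .
\end{equation}
We call $h_k$ the central limit approximation to $H$. Note that $h_0=1$.

\section{Spectrum and Number of Codewords}\label{secmain}
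\subsection{Main results}
For a root of unity $\zeta$ of order $q$, put $\lambda(\zeta)=(\ln p)/\varphi(q)$ if $q>1$ is a power of a prime $p$, where $\varphi$ is Euler's function. Otherwise put $\lambda(\zeta)=0$. For $q>1$ the cyclotomic polynomial satisfies $\Phi_q(1)=p$ in the first case and $\Phi_q(1)=1$ in the second. Thus, for $\zeta\ne1$,
\begin{equation}\label{mean}
\lambda(\zeta)=\text{mean of }\ln|1-\zeta'|\text{ over the conjugates }\zeta'.
\end{equation}
The largest value is $\lambda(-1)=\ln2$. Define
\[ \kappa(\zeta)=k\lambda(\zeta)/L,\qquad \tau=C_0(\ln L)/L, \]
where $C_0\ge6$ is an absolute constant, fixed in the proof of Lemma~\ref{lemclose}. Put $m^\pm(1)=k$ and
\begin{align}
m^\pm(\zeta)&=\lfloor(1\pm\tau)\kappa(\zeta)+\tfrac12\rfloor,\quad\zeta\ne1,\\
F^\pm(z)&=\prod_\zeta(z-\zeta)^{m^\pm(\zeta)}\in\Z[z].
\end{align}
We call $\zeta$ \emph{undecided} if $m^+(\zeta)\ne m^-(\zeta)$. For every other $\zeta\neq1$, both numbers equal the integer nearest to $\kappa(\zeta)$. Our condition on the length is
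\begin{equation}\label{div}
F^+(z)\text{ divides }U(z)=\sum_{j<n}z^j\text{ modulo }2 .
\end{equation}
We abbreviate $F=F^+$, $m=m^+$, and $d=\deg F$.

\begin{theorem}\label{thspec}
Assume (\ref{range}) and (\ref{div}). Then $S$ is not empty, $F^-$ divides $X$ for all but a fraction $e^{-L^6/5}$ of the codewords, and
\begin{equation}\label{spec}
H(\omega)=h_k(\omega)\Big\{\prod_{\zeta\ne1}h_{m(\zeta)}(\omega-\arg\zeta)+\eta(\omega)\Big\}.
\end{equation}
If no root is undecided, then $\eta(\omega)=\Ot(1/n)$ uniformly in $\omega$. In general, $\eta(\omega)=\Ot(n^{-1/2})$ uniformly over all $\omega$ at distance at least $n^{-1/2}$, modulo $2\pi$, from the arguments of the undecided roots.
\end{theorem}

\begin{theorem}\label{thcount}
Assume (\ref{range}) and (\ref{div}). Then
\begin{equation}\label{red}
r(n,k)=\frac{k^2}2\log_2\frac nk+O(k^2).
\end{equation}
If no root is undecided, then, with relative error $\Ot(1/n)$,
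\begin{equation}\label{count}
|S|\sim2^n\Big(\frac2\pi\Big)^{d/2}\,
\frac{\prod_{\{\zeta,\xi\}}|\zeta-\xi|^{m(\zeta)m(\xi)}}{\prod_\zeta\prod_{s<m(\zeta)}\sigma_s},
\end{equation}
where $\{\zeta,\xi\}$ runs over the unordered pairs of distinct roots of $F$.
\end{theorem}

Condition (\ref{div}) cannot be dropped.

\begin{proposition}\label{propbad}
(a) Assume (\ref{range}). If $F^-$ does not divide $U$ modulo 2, then $r(n,k)\ge L^6/5$. Hence, if no root is undecided, (\ref{div}) holds if and only if $r(n,k)\le L^5$.

(b) Let $\zeta$ have odd prime-power order $q\nmid n$, and let $S$ be non-empty. Then $H(\arg\zeta')\ge n^{2\kappa(\zeta)-1}$ for some conjugate $\zeta'$ of $\zeta$.
\end{proposition}

We record the size of $F$. For $\zeta\ne1$ we have $m(\zeta)\le3\kappa(\zeta)$. So a root $\zeta\ne1$ of $F$ has prime-power order $q\le2\varphi(q)\le6(k/L)\ln q$. With Chebyshev's prime number estimate this gives
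\begin{gather}
q=O\Big(\frac{k\ln L}L\Big)=O(L),\qquad d=O(k),\label{size}\\
\sum_{\zeta\ne1}m(\zeta)^2=O\Big(\frac{k^2\ln^3L}{L^2}\Big).\label{size2}
\end{gather}

Condition (\ref{div}) holds whenever $n$ is divisible by the odd orders of the roots of $F$ and by a power of two that is at least $2k$. Indeed, let $n=2^\nu n'$ with $n'$ odd. Modulo 2 we have $(z-1)U=(z^{n'}-1)^{2^\nu}$, and the roots of $F$ of even order add only $O(k\ln L/L)<k$ factors $z-1$. By (\ref{size}), the required divisor of $n$ is at most $\sqrt n$ when $k\le cL^2/\ln L$ for a small constant $c$. So every interval $[n_0,2n_0]$ with $n_0$ large contains a length that satisfies (\ref{div}) for all these $k$.

\subsection{Sequences close to the integers}
We use the Fourier method, as in~\cite{FL}. As in~\cite{KLP}, short integer relations serve to locate the points where the characteristic function is large. The main step is Lemma~\ref{lemclose}, which shows that after $(z-1)^k$ is replaced by $F$, all such points lie near the origin.

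\begin{lemma}\label{lemorth}
Fix $A$. The sequences $t_s(j)\zeta^j$, where $s$ and the order of $\zeta$ are at most $L^A$, have a Gram matrix within $\Ot(1/n)$ of the identity in operator norm. Each linear combination $u$ of them satisfies $|u_j|=\Ot(n^{-1/2})\|u\|$ for $-1\le j\le n$. For $b\le L^A$,
\begin{equation}\label{tail}
1-h_b(\omega)=\Ot\big(n^{-2}|e^{\ii\omega}-1|^{-2}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $c$ be a polynomial of degree less than $b$, where $16b^2\le n$, and let $M$ be the maximum of $|c|$ on $[-1,n]$. Markov's inequality gives $|c'|\le2b^2M/n$ there. So $|c(j)|\ge M/2$ for at least $n/(8b^2)$ indices $0\le j<n$, and
\begin{equation}\label{markov}
M^2\le32b^2\|c\|^2/n .
\end{equation}
Hence the maximum and the total variation of $t_s$ are $\Ot(n^{-1/2})$, and those of $t_st_{s'}$ are $\Ot(1/n)$. Summation by parts gives (\ref{tail}). It also gives inner products $\Ot(1/n)$ for distinct $\zeta,\xi$, since $|\zeta-\xi|\ge L^{-2A}$. There are only $\Ot(1)$ sequences, and the other claims follow.
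\end{IEEEproof}

Let $T$ be the shift, $(Tu)_j=u_{j+1}$. For a monic $G\in\Z[z]$ with $G(0)=\pm1$, let $W_G$ be the space of real two-sided sequences with $G(T)u=0$. Such a sequence is determined by any $\deg G$ consecutive terms, and it is integer-valued if these terms are. By restriction we regard $W_G$ as a subspace of $\R^n$. Then $G$ divides $X$ if and only if $x\perp W_G$. Put $W=W_F$.

\begin{lemma}\label{lemclose}
Let $u\in W$, and let $\eps_j$ be $u_j$ minus a nearest integer, $0\le j<n$. If $\|\eps\|\le L^3$, then $\eps\in W$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: only roots of unity occur in $\eps$.} Put $N=\lceil L^4\rceil$. To a polynomial $\sum_{j<N}p_jz^j$ with $p_j\in\{0,1\}$ attach the sums $\sum_{j\equiv a\ (q)}p_j\binom js$. Here $q$ is the order of a root $\zeta$ of $F$, $0\le a<q$, and $s<m(\zeta)$. These sums take at most $(2N)^{2d^2}<2^N$ joint values. Subtracting two polynomials with the same sums and removing a power of $z$, we obtain a multiple $Q$ of $F$ with coefficients in $\{0,\pm1\}$, degree less than $N$, and $Q(0)\ne0$.

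Since $m(\zeta^a)\ge m(\zeta)$, each $Q(z^a)$ is also a multiple of $F$. Let $G$ be the monic greatest common divisor of $Q(z),Q(z^2),\ldots,Q(z^N)$. Then $F\mid G$, $G\in\Z[z]$, and $G(0)=\pm1$. If $G(\alpha)=0$, then $\alpha,\ldots,\alpha^N$ are roots of $Q$, so two of them coincide. Thus $\alpha$ is a root of unity of order less than $N$.

At most $N^2L^6$ indices have $|\eps_j|\ge1/N$. So some interval of length $n/L^{O(1)}$ contains none of them. On windows inside this interval, $Q(T^a)\eps$ is an integer of modulus less than one, and hence zero. Write $G=\sum_aR_a(z)Q(z^a)$ over the rationals. After reducing $R_a$ modulo $Q$ for $a\ge2$, all terms have degree less than $N^2$. Therefore $\eps$ agrees with some $\eps'\in W_G$ on an interval of length at least $\sqrt n$.

The sequence $u-\eps'\in W_G$ is integer-valued on that interval, and hence everywhere. Enlarge the interval to a maximal $J\subseteq[0,n)$ on which $\eps'=\eps$. Lemma~\ref{lemorth}, applied to $J$, gives $|\eps'_j|=\Ot(n^{-1/4})<\frac12$ at both neighbours of $J$. Since $\eps'_j\equiv\eps_j$ modulo 1, maximality forces $J=[0,n)$. From now on $\eps$ denotes $\eps'$.

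\emph{Step 2: an inequality for the multiplicities.} Write $\eps_j=\sum_\zeta c_\zeta(j)\zeta^j$ with polynomials $c_\zeta$. Put
\[ b(\zeta)=\max\{m(\zeta),1+\deg c_\zeta\},\quad B=\prod_\zeta(z-\zeta)^{b(\zeta)}, \]
where $\deg0=-1$. Then $F\mid B\mid G$. Call $\zeta$ \emph{excessive} if $b(\zeta)>m(\zeta)$. We must show that no root is excessive.

The integer sequence $F(T)\eps$ has minimal polynomial $B/F$. So $B$ has rational coefficients, and $b$ is constant on conjugates. For an excessive $\zeta$, let $\gamma_\zeta\ne0$ be the coefficient of $\binom j{b(\zeta)-1}$ in $c_\zeta$. Apply the polynomial $B(z)/(z-\zeta)$, at $z=T$, to $\eps$, and evaluate at $j=0$. The result is
\[ \alpha_\zeta=\zeta^{b(\zeta)-1}\gamma_\zeta\prod_{\xi\ne\zeta}(\zeta-\xi)^{b(\xi)} . \]
The polynomial applied is $F$ times a polynomial over $\Z[\zeta]$. So $\alpha_\zeta$ is a non-zero algebraic integer, and conjugating $\zeta$ conjugates $\alpha_\zeta$. The mean of $\ln|\alpha_\zeta|$ over the conjugates is therefore non-negative. By Lemma~\ref{lemorth}, $|\gamma_\zeta|\sigma_{b(\zeta)-1}\le\|c_\zeta\|\le2L^3$. With (\ref{sigma}) and (\ref{mean}) we find, for every excessive $\zeta$,
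\begin{equation}\label{key}
\big(b(\zeta)-\tfrac12\big)\big(L-O(\ln L)\big)\le\sum_\xi\lambda(\zeta/\xi)\,b(\xi).
\end{equation}

\emph{Step 3: two estimates for $\lambda$.} Let $Z$ be the set of roots of $B$, so $|Z|<N$, and let $K$ be the matrix $(\lambda(\zeta/\xi))_{\zeta,\xi\in Z}$. We claim that
\begin{equation}\label{Knorm}
\|K\|\le\ln(|Z|+1)+\tfrac12=O(\ln L).
\end{equation}
This is a weighted form of a classical discriminant estimate. Take weights $v_\zeta\ge0$ and $\varrho=|Z|/(|Z|+1)$. Then
\[ \sum_{\zeta,\xi}v_\zeta v_\xi\ln\Big|1-\frac{\varrho\zeta}\xi\Big|
=-\sum_{a\ge1}\frac{\varrho^a}a\Big|\sum_\zeta v_\zeta\zeta^a\Big|^2\le0 . \]
Also $|1-\varrho\zeta/\xi|^2\ge\varrho|\zeta-\xi|^2$. Separating the diagonal terms gives
\[ \sum_{\zeta\ne\xi}v_\zeta v_\xi\ln|\zeta-\xi|\le\|v\|^2\ln(|Z|+1)+\frac{(\sum v_\zeta)^2}{2|Z|}. \]
The same holds when a Galois automorphism is applied to the roots and the weights are kept. Averaging over automorphisms turns the left side into $\ip v{Kv}$. As $K$ is symmetric with non-negative entries, (\ref{Knorm}) follows.

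Next, for $\zeta\ne1$ of order $q$,
\begin{equation}\label{conv}
\sum_\xi\lambda(\xi)\lambda(\zeta/\xi)\le
\begin{cases}3\lambda(\zeta)\ln q,&q=p^e,\\1,&\text{otherwise.}\end{cases}
\end{equation}
In the second case at most two terms are non-zero. In the first, only $\xi$ of $p$-power order contribute. If $\xi^q=1$, then $\xi$ or $\zeta/\xi$ has order $q$. Since $\sum_{\xi^q=1}\lambda(\xi)=\ln q$, these terms total at most $2\lambda(\zeta)\ln q$. The other terms total $\sum_{f>e}(\ln p)^2/\varphi(p^f)\le\lambda(\zeta)\ln p$. In both cases (\ref{conv}) is $O(1)$.

\emph{Step 4: no root is excessive.} Let $b'$, $\lambda'$, and $K'$ be the restrictions of $b$, $\lambda$, and $K$ to $Z\setminus\{1\}$. The vector $\lambda'$ is part of a column of $K$, so $\|\lambda'\|\le\|K\|$. Use (\ref{key}) at the excessive roots and $m\le3\kappa$ at the others. Entry by entry,
\begin{equation}\label{vec}
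b'\le\frac3L\big(b(1)\lambda'+K'b'\big).
\end{equation}
By (\ref{Knorm}), $\|b'\|=O(b(1)\ln L/L)$. If $1$ were excessive, (\ref{key}) would give $b(1)L/3\le\ip{\lambda'}{b'}=o(b(1))$. Hence $b(1)=k$.

Multiply (\ref{vec}) by $K'$, and use (\ref{conv}) and (\ref{Knorm}). Every entry of $K'b'$ is then at most
\[ \frac3L\big(O(k)+\|K\|^2\|b'\|\big)=O(k/L)=o(L). \]
For an excessive $\zeta$, (\ref{key}) now reads $(b(\zeta)-\frac12)(1-o(1))\le\kappa(\zeta)+o(1)$. It follows that $b\le3\kappa$ on all of $Z\setminus\{1\}$, and in particular that all these roots have prime-power order. Inserting this bound and (\ref{conv}) into (\ref{key}) gives
\[ \big(b(\zeta)-\tfrac12\big)\big(L-O(\ln L)\big)\le\kappa(\zeta)(L+9\ln N). \]
The implied constant does not depend on $C_0$. For $C_0$ large enough we obtain $b(\zeta)\le(1+\tau)\kappa(\zeta)+\frac12$, that is, $b(\zeta)\le m(\zeta)$. So no root is excessive.
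\end{IEEEproof}

\subsection{Counting of codewords using a local limit theorem}
Let $\Pi$ be the orthogonal projection onto $W$. Let $\Lambda$ be the lattice of integer sequences in $W$, and $D$ its covolume. Taking the first $d$ terms maps $\Lambda$ onto $\Z^d$. Consider the basis $\binom js\zeta^{j-s}$, $s<m(\zeta)$, of the complexification of $W$. Its first $d$ terms form a confluent Vandermonde matrix. By Lemma~\ref{lemorth}, its Gram determinant is $(1+\Ot(1/n))\prod_\zeta\prod_{s<m(\zeta)}\sigma_s^2$. Hence
\begin{equation}\label{D}
D=\big(1+\Ot(1/n)\big)\frac{\prod_\zeta\prod_{s<m(\zeta)}\sigma_s}{\prod_{\{\zeta,\xi\}}|\zeta-\xi|^{m(\zeta)m(\xi)}} .
\end{equation}
The denominator is at most $2^{d^2}$, and it is at least 1 by (\ref{mean}) and Galois averaging. So (\ref{sigma}), (\ref{size}), and (\ref{size2}) give
\begin{equation}\label{lnD}
\ln D=\frac{k^2}2\ln\frac nk+O(k^2)=o(L^5).
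\end{equation}

Call $\mu\in W$ \emph{admissible} if $\mu=\Pi y$ for a vector $y$ of odd integers. The \emph{class} of $\mu$ is the set of words with $\Pi x=\mu$.

\begin{lemma}\label{lemllt}
Let $\mu$ be admissible, with $\|\mu\|\le n^{1/7}$. With relative error $\Ot(n^{-1}+\|\mu\|^3n^{-1/2})$, its class contains
\[ 2^n(2/\pi)^{d/2}D^{-1}e^{-\|\mu\|^2/2} \]
words, and the mean of $|\ip ax|^2$ over the class is $\|a\|^2$ for every $a\perp W$.
\end{lemma}
\begin{IEEEproof}
We may take $a$ real. By Lemma~\ref{lemorth}, $|\mu_j|=\Ot(n^{-1/2})\|\mu\|\le\frac12$. Let the $x_j$ be independent signs with means $\mu_j$. Since $(x-y)/2\in\Z^n$, the map $u\mapsto e^{\ii\pi\ip u{x-\mu}}$ is a character of $W/\Lambda$. It is trivial exactly when $\Pi x=\mu$. So
\begin{equation}\label{fourier}
\mathbf 1\{\Pi x=\mu\}=\frac1D\int_{W/\Lambda}e^{\ii\pi\ip u{x-\mu}}\,du .
\end{equation}
We take the expectation of (\ref{fourier}), and of its product with $\ip ax^2=\ip a{x-\mu}^2$.

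Let $f_j$ be the characteristic function of $x_j-\mu_j$. With $\eps$ as in Lemma~\ref{lemclose},
\[ |f_j(\pi u_j)|^2=1-(1-\mu_j^2)\sin^2\pi u_j\le e^{-2\eps_j^2}. \]
On the ball $\|u\|\le L^3$ all $|u_j|<\frac12$, so the ball embeds in $W/\Lambda$. Outside its image, $\|\eps\|>L^3$ by Lemma~\ref{lemclose}. There the two integrands are $O(e^{-L^6})$ and $O(n\|a\|^2e^{-L^6})$, which is negligible by (\ref{lnD}).

On the ball, all $|\mu_j|$ and $\pi|u_j|$ are at most $\varrho=\Ot((1+\|\mu\|)n^{-1/2})$. Put $\psi_j=\ln f_j$. Then $\psi_j(0)=\psi_j'(0)=0$ and, for $|t|\le\varrho$,
\[ \psi_j''(t)=-1+\tanh^2(\operatorname{artanh}\mu_j+\ii t)=-1+O(\varrho^2). \]
So the first integrand is $e^{-\pi^2\|u\|^2/2}(1+\Ot(\varrho^2))$. The second is the first multiplied by
\[ -\sum_ja_j^2\psi_j''(\pi u_j)-\Big(\sum_ja_j\psi_j'(\pi u_j)\Big)^2 . \]
This factor is $\|a\|^2(1+\Ot(\varrho^2))$, because $\ip au=0$. The Gaussian integral over the ball is $(2/\pi)^{d/2}(1-O(e^{-L^6}))$.

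Finally, each word of the class has $\ip\mu x=\|\mu\|^2$. Its probability is therefore
\[ 2^{-n}\prod_j(1+\mu_jx_j)=2^{-n}e^{\|\mu\|^2/2+\Ot(\|\mu\|^3n^{-1/2})}, \]
and both claims follow.
\end{IEEEproof}

It remains to see which classes matter. The next lemma is the norm argument of~\cite{B1},~\cite{BM}, in our normalization.

\begin{lemma}\label{lemnorm}
Let $Y=\sum_{j<n}y_jz^j\in\Z[z]$ be divisible by $(z-1)^k$, and let it vanish to order exactly $s\ge0$ at a root of unity $\zeta\ne1$. The geometric mean of $|\sum_jy_jt_s(j)\zeta'^j|$ over the conjugates $\zeta'$ of $\zeta$ is at least $n^{\kappa(\zeta)-s-1/2}$.
\end{lemma}
\begin{IEEEproof}
The Taylor coefficient $Y^{(s)}(\zeta)/s!$ is $(\zeta-1)^k$ times a non-zero algebraic integer. By (\ref{mean}), the geometric mean of the moduli of its conjugates is at least $n^{\kappa(\zeta)}$. As the lower coefficients vanish, its modulus equals $\sigma_s|\sum_jy_jt_s(j)\zeta^j|$. Now use $\sigma_s\le n^{s+1/2}$.
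\end{IEEEproof}

Call a word \emph{typical} if $|\sum_jx_jt_s(j)\zeta^j|<L^3$ for all $\zeta$ and $s<m(\zeta)$. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\#\{\text{atypical words}\}\le2^n\cdot4d\,e^{-L^6/4}.
\end{equation}
If $\zeta\neq1$ and $s<m^-(\zeta)$, then $\kappa(\zeta)-s-\frac12\ge\tau\kappa(\zeta)\ge\tau/2$, and $n^{\tau/2}\ge L^3$. So Lemma~\ref{lemnorm} shows that
\begin{equation}\label{typ}
F^-\text{ divides }X\text{ for every typical }x\in S .
\end{equation}
The typical codewords form a union of classes, each with $\|\mu\|=\Ot(1)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thcount}]
By (\ref{div}), some multiple of $F$ of degree $n-1$ has only odd coefficients. So $\mu=0$ is admissible, and its class lies in $S$. Lemma~\ref{lemllt} and (\ref{lnD}) give the upper bound on $r(n,k)$ in (\ref{red}). By (\ref{hoeff}), at most a fraction $e^{-L^6/5}$ of $S$ is then atypical. If $F^-=F$, the typical codewords are exactly the class of 0. This gives (\ref{count}), and (\ref{red}) in that case.

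Suppose that $F^-\ne F$, so that $k\ge L/3$. The difference of two codewords in different classes vanishes to some order $s<m(\zeta)$ at some $\zeta\ne1$. By Lemma~\ref{lemnorm}, their projections are at least $n^{-\tau\kappa(\zeta)}\ge e^{-\tau k}$ apart. Comparing volumes in $W$, the typical codewords occupy at most $e^{O(d(\tau k+\ln L))}=e^{O(k^2)}$ classes. Lemma~\ref{lemllt} and (\ref{lnD}) now give the lower bound in (\ref{red}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{propbad}]
Every word has $X\equiv U$ modulo 2. In (a), no codeword is typical, by (\ref{typ}), so (\ref{hoeff}) applies. The equivalence follows with (\ref{red}). In (b), the roots of $\Phi_q$ modulo 2 have order $q\nmid n$, so $X(\zeta)\ne0$ for every word. By Lemma~\ref{lemnorm}, the arithmetic mean of $|X(\zeta')|^2$ over the conjugates is at least $n^{2\kappa(\zeta)}$ for each $x\in S$. Average over $S$.
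\end{IEEEproof}

\subsection{Computation of the spectrum}
\begin{IEEEproof}[Proof of Theorem~\ref{thspec}]
The first two claims were shown above. Let $0<|\omega|\le\pi$, and put $a=e_\omega-P_ke_\omega$. Then $\|a\|^2=nh_k(\omega)$, and $X(e^{\ii\omega})=\ip ax$ for $x\in S$. Let $\Pi^\pm$ project onto $W_{F^\pm}$, and let $g^\pm$ be the product in (\ref{spec}) formed with $m^\pm$. We first show that
\begin{equation}\label{proj}
\|a-\Pi^\pm a\|^2=\|a\|^2\big(g^\pm+\Ot(1/n)\big).
\end{equation}
By (\ref{tail}) there is a fixed power $R\ge L^2$ of $L$ such that $h_k(\omega)\ge\frac12$ whenever $n|\omega|\ge R$.

Suppose that $n|\omega|\ge R$. We have $a-\Pi^\pm a=e_\omega-\Pi^\pm e_\omega$. By Lemma~\ref{lemorth}, its squared norm divided by $n$ is
\[ 1-\sum_\zeta\big(1-h_{m^\pm(\zeta)}(\omega-\arg\zeta)\big)+\Ot(1/n). \]
By (\ref{tail}), every term of the sum except that of the root of $F$ nearest to $e^{\ii\omega}$ is $\Ot(n^{-2})$. So the expression equals $h_k(\omega)g^\pm+\Ot(1/n)$, which gives (\ref{proj}).

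Suppose that $y=n|\omega|<R$, and put $l=\lfloor n/(2kR)\rfloor$. The operator $(T^l-1)^k$ annihilates $P_ke_\omega$, so
\[ 2^k\|a\|\ge|e^{\ii\omega l}-1|^k\sqrt{n/2}\ge\Big(\frac y{8kR}\Big)^k\sqrt{n/2}. \]
Let $J=\lceil R^2\rceil$. The Taylor polynomial of $e_\omega$ of degree $J-1$ has an error of norm at most
\[ \sqrt n\,y^J/J!\le\sqrt n\,(y/R)^k(e/R)^J\le\|a\|/n . \]
Thus $a$ is within $\|a\|/n$ of a polynomial of degree less than $J$. By Lemma~\ref{lemorth}, its inner products with the basis sequences $t_s(j)\zeta^j$ of $W$ with $\zeta\ne1$ are $\Ot(1/n)\|a\|$. Those with $\zeta=1$ vanish. Hence $\|\Pi^\pm a\|=\Ot(1/n)\|a\|$. As $g^\pm=1-\Ot(n^{-2})$ here, (\ref{proj}) holds again.

The atypical codewords contribute at most $\|a\|^2e^{-L^6/5}$ to $H(\omega)$. For a typical codeword, (\ref{typ}) gives
\begin{equation}\label{split}
\ip ax=\ip{a-\Pi^+a}x+\ip{(\Pi^+-\Pi^-)a}{\Pi^+x}.
\end{equation}
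If no root is undecided, the last term vanishes and only the class of 0 occurs. Lemma~\ref{lemllt} and (\ref{proj}) then give $\eta=\Ot(1/n)$.

In general, Lemma~\ref{lemllt} shows that the first term on the right of (\ref{split}) has mean square $\|a-\Pi^+a\|^2(1+\Ot(n^{-1/2}))$. At the frequencies allowed in the theorem, (\ref{tail}) gives $g^--g^+=\Ot(1/n)$. Subtracting the two cases of (\ref{proj}) gives $\|(\Pi^+-\Pi^-)a\|^2=\Ot(1/n)\|a\|^2$. Since $\|\Pi^+x\|=\Ot(1)$, the last term of (\ref{split}) is $\Ot(n^{-1/2})\|a\|$. Hence $\eta=\Ot(n^{-1/2})$.
\end{IEEEproof}

\subsection{Comparison with prior art}
Fix $\delta>0$ and let $k\le(\frac12-\delta)\log_2n$. Then $F^\pm=(z-1)^k$, and (\ref{div}) is just the necessary condition of~\cite{RSV}. So at every sufficiently large length for which the code exists,
\begin{equation}
H(\omega)=h_k(\omega)\big(1+\Ot(1/n)\big)
\end{equation}
uniformly in $\omega$. The error in decibels tends to zero even at the bottom of the notch. For $k=2$, expanding (\ref{hm}) gives $h_2(\omega)=1-\frac2n+2\sum_{l=1}^{n-1}\rho(l)\cos l\omega$, where
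\[ \rho(l)=\frac{2(n-l)(l^2+ln-n^2+1)}{n^2(n^2-1)} . \]
To leading order this is the cubic of~\cite{IC2}. In the same range of $k$, (\ref{count}) extends the formula of~\cite{FL} from fixed to logarithmic orders.

The constant $\frac12$ is best possible. Under (\ref{range}) and (\ref{div}), any $k\ge(\frac12+\delta)\log_2n$ gives $H(\pi)\le ne^{-L^6/5}$, whereas $h_k(\pi)\to1$. Boyd's argument forces a zero at $\zeta$ on every codeword once $\kappa(\zeta)>1$. Theorem~\ref{thspec} shows that the notch already opens at half that order, gives its shape, and shows that no other notches occur.

\section{Encoding with Optimal Redundancy}\label{secenc}
Enumerative coding does not need exact counts. It suffices that each weight is at most the sum of the weights of its two successors, a fact used with rounded weights in~\cite{I97}. We show that the central limit formula, slightly lowered, has this property.

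\begin{theorem}\label{thenc}
There is an absolute constant $c>0$ with the following property. Let $n$ be large, let $1\le k\le cL^{1/3}$, and let $n$ be divisible by a power of two that exceeds $k$. Then there are an integer $M=(1-O(1/L))|S|$ and an injection $\{0,\ldots,M-1\}\to S$ such that the injection and its inverse can be computed deterministically with $\Ot(n)$ bit operations, precomputation included. In particular, binary data can be encoded with redundancy at most $r(n,k)+1+o(1)$.
\end{theorem}
\begin{IEEEproof}
\emph{States.} Put $v_j=(\binom js)_{s<k}\in\Z^k$. We choose $x_{n-1},x_{n-2},\ldots$ in this order. When $l$ symbols remain, the state is $y=-\sum_{j\ge l}x_jv_j$. Let $N_l(y)$ be the number of sign choices with $\sum_{j<l}x_jv_j=y$. Define
\begin{gather*}
A_l=\sum_{j<l}v_jv_j^{\mathsf T},\qquad E_l(y)=y^{\mathsf T}A_l^{-1}y,\\
g_l(y)=(2/\pi)^{k/2}(\det A_l)^{-1/2}e^{-E_l(y)/2}.
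\end{gather*}
Put $l_0=8^k+\lceil L^{10}\rceil$. For $l_0\le l\le n$ let
\begin{align*}
c_l&=(1-1/L)\exp\big(2L^6(1/l-1/l_0)\big),\\
f_l(y)&=c_lg_l(y)-g_n(0)/n .
\end{align*}
We have $\det A_l\ge1$ and $\det A_n=\prod_{s<k}\sigma_s^2\le n^{k^2}$. Hence
\begin{equation}\label{cut}
f_l(y)>0\ \text{ implies }\ E_l(y)\le(k^2+2)L\le L^2 .
\end{equation}

\emph{One step.} Write $v=v_l$, $\theta=v^{\mathsf T}A_l^{-1}v$, and $\xi=v^{\mathsf T}A_l^{-1}y$. The rank-one update formulas give $\det A_{l+1}=(1+\theta)\det A_l$ and $E_{l+1}(y)=E_l(y)-\xi^2/(1+\theta)$. Therefore
\begin{align*}
\frac{g_l(y-v)+g_l(y+v)}{2g_{l+1}(y)}
&=\sqrt{1+\theta}\;e^{-\frac\theta2-\frac{\xi^2}{2(1+\theta)}}\cosh\xi\\
&\ge e^{-\theta^2/4-\xi^4/12}.
\end{align*}
Now $\theta$ is the maximum of $P(l)^2/\sum_{j<l}P(j)^2$ over the polynomials $P\neq0$ of degree less than $k$. So $\theta\le32k^2/l$ by (\ref{markov}). The Cauchy--Schwarz inequality gives $\xi^2\le\theta(1+\theta)E_{l+1}(y)$. If $f_{l+1}(y)>0$, the ratio above is thus at least $e^{-L^6/l^2}\ge c_{l+1}/c_l$, and
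\begin{equation}\label{sub}
2f_{l+1}(y)\le f_l(y-v_l)+f_l(y+v_l).
\end{equation}

\emph{The last $l_0$ symbols.} The entries $\binom n{s+1}$ of $\sum_{j<n}v_j$ are even. So every reachable state satisfies $y\equiv\sum_{j<l}v_j$ modulo 2. As $v_0,\ldots,v_{k-1}$ is a basis of $\Z^k$, such a $y$ is a combination of $v_0,\ldots,v_{l-1}$ with odd coefficients.

At length $l_0$ we have $k\le\frac13\log_2l_0$, so there $F=(z-1)^k$ and $D^2=\det A_{l_0}$. A reachable $y$ thus defines an admissible $\mu$ with $\|\mu\|^2=E_{l_0}(y)$. If $f_{l_0}(y)>0$, then $\|\mu\|\le l_0^{1/10}$ by (\ref{cut}). Lemma~\ref{lemllt} at length $l_0$ then has relative error at most $l_0^{-1/10}\le1/L$. Hence, for all reachable $y$,
\begin{equation}\label{base}
2^{l_0}f_{l_0}(y)\le N_{l_0}(y).
\end{equation}

\emph{Integer weights.} Put $\beta=\lceil L^2\rceil$. By a fixed procedure, compute a multiple $\tilde f_l(y)$ of $2^{-\beta}$ that lies within $2^{-\beta}$ of $f_l(y)-2l\,2^{-\beta}$. This takes $\Ot(1)$ bit operations, as $A_l$ and $y$ have $\Ot(1)$ bits and are updated from step to step. Let $w_l(y)=2^l\max\{\tilde f_l(y),0\}$. This is $2^{l-\beta}$ times an integer in $[0,2^\beta]$. We have
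\begin{align*}
\tilde f_{l+1}&\le f_{l+1}-(2l+1)2^{-\beta},\\
\tilde f_l&\ge f_l-(2l+1)2^{-\beta}.
\end{align*}
So (\ref{sub}) gives, for all $y$,
\begin{equation}\label{w}
w_{l+1}(y)\le w_l(y-v_l)+w_l(y+v_l).
\end{equation}
Put $M=w_n(0)$. Since $g_n(0)\ge e^{-O(L^{5/3})}$, the rounding is negligible, and Theorem~\ref{thcount} gives $M=(1-O(1/L))|S|$.

\emph{The algorithm.} Start with a message $0\le I<M$ and $y=0$. For $l=n-1,\ldots,l_0$, put $x_l=1$ if $I<w_l(y-v_l)$. Otherwise put $x_l=-1$ and subtract $w_l(y-v_l)$ from $I$. Then replace $y$ by $y-x_lv_l$. By (\ref{w}), $0\le I<w_l(y)$ holds after each step. At the end $I<N_{l_0}(y)$ by (\ref{base}), and we append the completion of lexicographic rank $I$.

The ranking uses the table of exact counts $N_l(y)$, $l\le l_0$, computed by their two-term recursion. It has $e^{O(k^2\ln l_0)}=e^{O(k^3+k^2\ln L)}\le\sqrt n$ entries if $c$ is small, each of $n^{o(1)}$ bits. The decoder finds the rank of $(x_0,\ldots,x_{l_0-1})$ and adds back the subtracted weights for $l=l_0,\ldots,n-1$. In both directions $I<2^{l+1}$ at step $l$, and the weight is a multiple of $2^{l-\beta}$. So each step touches only $O(\beta)$ bits of $I$.
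\end{IEEEproof}

\section{Appraisal of Spectral Performance}\label{secapp}
\subsection{The low-frequency end}
The extra notches leave the notch at dc asymptotically unchanged. As $\omega\to0$ we have $h_k(\omega)\sim\sigma_k^2\omega^{2k}/n$. Under the hypotheses of Theorem~\ref{thspec}, the low-frequency spectral weight $\chi=\lim_{\omega\to0}H(\omega)/\omega^{2k}$ of~\cite{XF} is therefore
\begin{equation}
\chi=\frac{(k!)^2\,n^{2k}}{(2k)!\,(2k+1)!}\big(1+\Ot(n^{-1/2})\big).
\end{equation}
For $k=2$ this proves the leading term $n^4/720$ estimated in~\cite{IC2}.

\subsection{Choice of the codeword length}
Table~\ref{tab} lists where the first notches open. At the roots of order $q$, the notch reaches order $s$ at $2s-1$ times the listed value.

\begin{table}[h]
\caption{Limiting value of $k/\log_2n$ at which a notch opens at the roots of unity of order $q$, assuming (\ref{div}).}\label{tab}
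\[ \begin{array}{c|cccccc}\hline
q&2&3&5&4&7&11\\\hline
k/\log_2n&0.500&0.631&0.861&1.000&1.069&1.445\\\hline
\end{array} \]
\end{table}

As an example, let $n$ be a power of two, and let $k/\log_2n\to\alpha$. For $\alpha<\frac12$ the central limit approximation holds. For $\frac12<\alpha<\log_32$ there is a first-order notch at $\omega=\pi$, and (\ref{count}) exceeds the central limit count by the unbounded factor $2^k\sqrt{2/(\pi n)}$. For $\alpha>\log_32$, if the code is not empty, Proposition~\ref{propbad} gives a peak $H(2\pi/3)\ge3^k/n$, which grows as a power of $n$. At a nearby length that satisfies (\ref{div}), the same frequency carries a notch. At high orders, the prime factors of $n$ thus become a design parameter.

\section{Conclusions}\label{secconc}
Under (\ref{range}) and (\ref{div}), we have found the redundancy of full-set spectral null codes, and their spectrum outside narrow bands around the undecided roots. The central limit approximation holds up to order about $\frac12\log_2n$. Beyond that it must be corrected by notches at roots of unity of prime-power order. For $k\le c(\ln n)^{1/3}$, almost the whole set can be encoded in nearly linear time.

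The results are asymptotic, and we have not optimized the constants. For lengths that violate (\ref{div}) we have only the bounds of Proposition~\ref{propbad}. Their full spectrum remains open, as does fast optimal encoding at logarithmic orders.

\end{document}
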